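# Sequential Causal Imitability When Contexts Unfold Over Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Context-specific independence (CSI) relations can make it possible to imitate an expert whose actions are confounded. The existing complete criterion treats one action, taken after an exogenous context has been revealed. We study sequences of actions with contexts that are revealed along the way and may be caused by earlier actions. We give a graphical criterion that is always sufficient for imitability and returns an explicit policy. It is also necessary under two conditions, which hold whenever the reward may depend on the actions, the contexts and the direct causes of the contexts. When it fails, there is a model in which the expert outperforms every policy. The theorem contains the known single-action, sequential and context-specific characterizations as special cases. Imitability can no longer be checked one context at a time: deciding it is PSPACE-complete, even when every context-specific graph is imitable.

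## 1 Introduction

Imitation learning obtains a policy from demonstrations, either by cloning the expert's behavior [9] or by inferring a reward [7]. Ignoring the causal structure can make the learned policy fail, and giving it more inputs can make it worse [3]. Zhang, Kumor and Bareinboim [14] determined when a single action can be imitated under latent confounding, and extended the answer to sequences of actions in [6]. The sequential criterion remains the basis of current methods [1, 10]. It assumes one fixed causal graph.

Causal graphs often change with the situation, which is what CSI relations express [2]. Jamshidi, Akbari and Kiyavash [4] brought these relations into imitation learning. They proved that the single-action problem is NP-hard. They also solved it when the context variables have only context variables as parents and are available to the policy: imitation is possible exactly when it is possible in each context.

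An agent, however, usually acts before it knows which situations will follow. Suppose that a driver chooses a speed $X$ according to the visibility $U$. The speed $Z$ of the surrounding traffic depends on $U$ and on the road surface $R$. Neither $U$ nor $R$ is recorded:

$$X\leftarrow U\to Z\leftarrow R.$$

Afterwards, either two lanes merge ($C=0$) and the reward depends on $(X,Z)$, or the driver must brake ($C=1$) and it depends on $(X,R)$. The policy $P(X\mid Z)$ imitates in the first context, and $P(X)$ imitates in the second.

No policy need work in both. Let $X=U$ be a uniform sign, let $R$ be uniform on $\{1,\dots,m\}$ for a large $m$, and put $Z=U-R$. Matching the laws of both $(X,Z)$ and $(X,R)$ requires

$$\mathbb E[XU]=\mathbb E[XZ]+\mathbb E[XR]=1. \tag{1}$$

A policy that sees only $Z$ has $\mathbb E[XU]\le 2/m$. Thus two mutually exclusive futures can together open a confounding path that is closed in each of them.

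With several actions this effect nests, since the covariates needed by a later action constrain the earlier ones. After fixing notation (Section 2), we turn this observation into a complete criterion (Section 3) and determine its complexity (Section 4). Section 5 examines the assumptions. It also removes the structural assumption of [4] for a single action when the CSIs are given by decision trees. Proofs are in Appendix A.

Our backward recursion extends that of [6]. To force a later action to pass on a message, we use an indexing device of van Merwijk, Carey and Everitt [12]. Their construction, like those of [6, 14], encodes secrets by parities, which the reward must decode within one episode. We use additive secret sharing over the integers, as in (1), so that different shares can be checked in different futures.

## 2 Preliminaries

We consider structural causal models (SCMs) with observed variables $\mathbf O$, latent variables $\mathbf L$, and a further latent variable $Y$, the reward, which has no children. Exogenous noises are independent, so all confounders belong to $\mathbf L$. The observed variables $V_1,\dots,V_n$ are listed in a temporal order consistent with the graph.

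The set $\mathbf O$ contains disjoint sets of *actions* $\mathbf X$ and *context variables* $\mathbf C$. Each context variable has a given finite domain with at least two values. The other domains are finite but unspecified. A context variable is *initial* if it precedes every action.

In a *labeled DAG* (LDAG) $\mathcal G^{\mathcal L}$ [8], a label on $W\to V$ is an assignment to some context variables in $\mathbf{Pa}(V)\setminus\{W\}$. The edge is *absent* when one of its labels holds. An SCM is *compatible* if $P(V\mid\mathbf{Pa}(V))$ does not vary with $W$ whenever $W\to V$ is absent.

As in [8, 11], implied labels are recorded. Specifically, if two configurations differ only in a context parent of $V$ whose edge is absent, then the same non-context parents of $V$ have absent edges at both. Adding these labels does not change the compatible models.

A *context* is an assignment $\mathbf c$ to all of $\mathbf C$. The DAG $\mathcal G_{\mathbf c}$ is obtained by deleting the absent edges whose tails are outside $\mathbf C$. A *history at $t$* is an assignment $h$ to the context variables before $V_t$. We also write $h$ for the event that this assignment occurs. Every vertex counts as its own ancestor.

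For $V\in\mathbf O\cup\{Y\}$, the *inputs* $\mathbf I_{\mathbf c}(V)$ are the other vertices with a directed path to $V$ in $\mathcal G_{\mathbf c}$ whose interior is latent. The inputs and ancestors of $V_1,\dots,V_t$ depend only on the history $h$ at $t$, so we also write $\mathbf I_h$ and $\mathcal G_h$.

A context $\mathbf c$ is *live* if some action is an ancestor of $Y$ or of a context variable in $\mathcal G_{\mathbf c}$. A history is live if it extends to a live context.

## 3 Sequential Imitability

A policy $\pi$ replaces the mechanism of each action $V_t$ by a kernel $\pi_t(V_t\mid V_1,\dots,V_{t-1})$.

**Definition 3.1** (Imitability [4, 6, 14]). $P(y)$ is *imitable* w.r.t. $\mathcal G^{\mathcal L}$ if a policy $\pi$ can be chosen as a function of $P(\mathbf O)$ so that $P^M(y\mid do(\pi))=P^M(y)$ in every compatible SCM $M$.

### 3.1 The criterion

Algorithm 1 moves backward in time. For each history it maintains a set $\mathbf N_t(h)$ of variables whose joint law the imitator must preserve. At a context variable it merges the requirements of the possible futures. At an action it looks for confounding paths through the merged set.

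**Algorithm 1.** Sequential imitation w.r.t. $\mathcal G^{\mathcal L}$.

Set $\mathbf N_{n+1}(\mathbf c)=\mathbf I_{\mathbf c}(Y)\cup\mathbf C$ for each live $\mathbf c$. For $t=n,\dots,1$ and each live history $h$ at $t$:

1. Let $\mathbf N$ be the union of $\mathbf N_{t+1}(h')$ over the live histories $h'$ at $t+1$ that extend $h$.
2. If $V_t\notin\mathbf N$, set $\mathbf N_t(h)=\mathbf N$.
3. If $V_t\in\mathbf N\setminus\mathbf X$, set $\mathbf N_t(h)=(\mathbf N\setminus\{V_t\})\cup\mathbf I_h(V_t)$.
4. If $V_t\in\mathbf N\cap\mathbf X$:
   - Let $\mathbf A$ be the observed ancestors of $\mathbf N\cap\mathbf O$ in $\mathcal G_h$, and set $\mathbf B=\mathbf N$.
   - While some unabsorbed $W\in\mathbf A$ has a latent input in $\mathbf B$, select it. If $W$ is an action, return FAIL. Otherwise *absorb* it by adding $W$ and $\mathbf I_h(W)$ to $\mathbf B$.
   - Set $\mathbf Z_t(h)=(\mathbf B\cap\mathbf O)\setminus\{V_t\}$ and $\mathbf N_t(h)=\mathbf Z_t(h)\cup(\mathbf N\cap\mathbf L)$.
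   - On $h$, use the rule $\pi_t=P(V_t\mid\mathbf Z_t(h))$.

Rules left undefined, including those at conditioning events of probability zero, are arbitrary. The running time is the number of contexts times a polynomial in the size of the LDAG.

**Theorem 3.2.** If Algorithm 1 does not fail, its policy satisfies $P(y\mid do(\pi))=P(y)$ in every compatible SCM.

In the driving example, step 1 puts both $Z$ and $R$ into $\mathbf N$. Step 4 then absorbs $Z$, reaches $U$, and fails at $X$.

### 3.2 Completeness

Say that $Y$ *always reads* $V$ if $V\to Y$ is an unlabeled edge.

**Assumption 1.**

(a) $Y$ always reads every context variable, except possibly initial ones whose parents are all context variables.

(b) $Y$ always reads the non-context parents of every non-initial context variable.

**Assumption 2.** Let $X$ be an action that precedes some context variable, and let $h$ be a history at $X$. If $X$ is an ancestor of $Y$ in $\mathcal G_{\mathbf c}$ for one live $\mathbf c$ extending $h$, then for every such $\mathbf c$ it has a directed path to $Y$ in $\mathcal G_{\mathbf c}$ containing no other action.

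Assumption 1 permits the reward to depend on the context and on what changes it. It does not restrict the parents of initial context variables, which may be confounded. Assumption 2 says roughly that whether an action matters is known when it is taken. For a single action it follows from Assumption 1. Both assumptions hold if $Y$ always reads $\mathbf X\cup\mathbf C\cup\mathbf{Pa}(\mathbf C)$, whatever the other edges and labels are.

**Theorem 3.3.** Under Assumptions 1 and 2, the following are equivalent.

1. $P(y)$ is imitable w.r.t. $\mathcal G^{\mathcal L}$.
2. Algorithm 1 does not fail.
3. Every compatible SCM with a binary reward has a policy $\pi$ with $\mathbb E[Y\mid do(\pi)]\ge\mathbb E[Y]$.

The policy in statement 3 may depend on the entire model. Hence a failure of the criterion cannot be repaired by a simulator or by knowledge of the reward function. For the same reason, non-context variables that are recorded but never available to the policy can be placed in $\mathbf L$ without loss.

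Both assumptions are vacuous when there are no labels. They are also vacuous when all context variables are initial and $\mathbf{Pa}(\mathbf C)\subseteq\mathbf C$. Theorem 3.3 therefore covers the settings of the complete criteria in [4, 6, 14].

## 4 The Complexity of Imitability

In the setting solved in [4], one bad context witnesses non-imitability. The driving example needs two. In general, short witnesses cannot be expected.

**Theorem 4.1.** Under Assumptions 1 and 2, deciding imitability is PSPACE-complete. Hardness holds even if all context variables are ternary roots, $Y$ always reads all actions, and every DAG $\mathcal G_{\mathbf c}$ is imitable. With at most a fixed number of actions, the problem is coNP-complete.

Consequently, unless $\mathrm{NP}=\mathrm{PSPACE}$, imitability cannot be characterized by applying a polynomial-time test to every context, or to every polynomial-size collection of contexts.

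## 5 The Role of the Assumptions

For one action, Assumption 1 can be exchanged for the standard decision-tree representation of CSIs [2]. Let $\mathcal H_{\mathbf c}$ be the DAG obtained by deleting *all* edges absent at $\mathbf c$. Call the labels *tree-structured* if, for every $V$, changing context variables outside its parent set in $\mathcal H_{\mathbf c}$ leaves that parent set unchanged.

**Proposition 5.1.** Suppose that there is one action, all context variables precede it, and the labels are tree-structured. Then $P(y)$ is imitable w.r.t. $\mathcal G^{\mathcal L}$ if and only if it is imitable in every $\mathcal H_{\mathbf c}$.

Here the context variables may have arbitrary observed and latent parents. Unlike the subgraphs used in [4], $\mathcal H_{\mathbf c}$ keeps the present edges at context variables.

Assumption 2 cannot be deleted from Theorem 3.3.

**Example 5.2.** Take the order $X_1,Z,X_2,C$, where $X_1,X_2$ are actions and $C$ is a binary root. Each pair among $X_1,Z,X_2$ has its own latent parent, and there are no edges among the three. The reward always reads $X_2$ and $C$. It reads $X_1$ only if $C=0$, and $Z$ only if $C=1$.

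Algorithm 1 fails at $X_1$. Nevertheless, there is a law $Q$ with

$$Q(x_1,z)=P(x_1)P(z),\qquad Q(x_1,x_2)=P(x_1,x_2),\qquad Q(z,x_2)=P(z,x_2).$$

To see this, give $X_1$ an independent copy of the latent it shares with $Z$. This is the cut inflation of [13]. Some such $Q$ can be found from $P(\mathbf O)$ by linear programming. The rules $P(x_1)$ and $Q(x_2\mid x_1,z)$ then produce $Q$, and hence imitate.

## 6 Conclusion

We characterized sequential imitability when contexts are revealed over time. The imitator must meet the requirements of all futures that remain possible, and these requirements can conflict even when each is satisfiable. We have not determined the criterion without Assumptions 1 and 2. Example 5.2 shows that it would involve policies other than conditional distributions of the demonstrations.

## A Technical Proofs

Two facts about Algorithm 1 follow by backward induction.

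- **(F1)** An observed variable is removed only at its own position, and a latent is never removed. In particular, $\mathbf N_t(h)$ contains all context variables before $V_t$.
- **(F2)** Every member of $\mathbf N$ or $\mathbf A$ at history $h$ is an ancestor of $Y$ or of a context variable in $\mathcal G_{\mathbf c}$ for some live $\mathbf c$ extending $h$.

When step 4 selects $W$, tracing the earlier absorptions back gives a *chain*

$$U_0,W_1,U_1,\dots,W_k,U_k\qquad(k\ge0). \tag{2}$$

The $U_i$ are latent, $U_0\in\mathbf I_h(W)$, and $U_{i-1},U_i\in\mathbf I_h(W_i)$. The $W_i$ are distinct and were absorbed before $W$. The last latent $U_k$ is the only one in $\mathbf N$.

### A.1 Proof of Theorem 3.2

Write each latent $U$ as a function of its parents and an independent finite noise $\xi_U$, using the same function for equal rows of its probability table. In this proof, a latent in a set stands for its noise. On a history $h$, each observed variable is then generated from its inputs and fresh noise. The same holds for $Y$ on a context.

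If $\mathbf c$ is not live, summing out the non-ancestors of $\mathbf C\cup\{Y\}$ in $\mathcal G_{\mathbf c}$ removes all actions. Thus $P(\mathbf c,y)$ is unchanged by any policy.

For live histories, we show by forward induction that $P(h,\mathbf N_t(h)=\cdot\,)$ is the same under the expert and under $\pi$. At $t=1$ the set contains only noises. For the induction step, it suffices to obtain the same equality for the set $\mathbf N$ of step 1. This is immediate in step 2. In step 3, both models generate $V_t$ from variables in $\mathbf N_t(h)$ by the same kernel.

In step 4, the set $\mathbf A$ contains the observed inputs of its members and, by (F1), all earlier context variables. So on $h$ the expert's law of $\mathbf A$ and the noises is

$$\prod_{U\in\mathbf L}P(\xi_U)\prod_{W\in\mathbf A}P\big(w\mid h,\mathbf I_h(W)\big).$$

If the factor of $W$ involves a latent in $\mathbf B$, then $W$ was absorbed, and the factor involves only $\mathbf B\setminus\{V_t\}$. Summing out the variables outside $\mathbf B$ therefore leaves a function of $\mathbf B\setminus\{V_t\}$ times a function of $\mathbf B\cap\mathbf O$. Hence, on $h$, the action $V_t$ is independent of $\mathbf B\cap\mathbf L$ given $\mathbf Z_t(h)$. Its conditional law given $\mathbf N_t(h)$ is thus $\pi_t$, which completes the induction.

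At $t=n+1$ the inputs of $Y$ have the right law on each live context. Summing over all contexts proves the theorem. ∎

### A.2 Proof of Theorem 3.3

Theorem 3.2 gives $2\Rightarrow1$, and $1\Rightarrow3$ is immediate. Suppose that the algorithm fails at $(t^*,h^*)$. We construct a model that violates statement 3.

Let $h_0$ be the restriction of $h^*$ to the initial context variables. Let $\mathbf P$ be their observed ancestors in $\mathcal G_{h_0}$. All of $\mathbf P$ precedes the first action. Assumption 1(b) and (F1) give one more fact.

- **(F3)** At position $t$, the inputs of each non-initial context variable $V_s$ with $s\le t$ already belong to $\mathbf N$.

**Designs.** A *design* is an SCM of the following form.

- Each latent in $\mathbf L$ holds finitely many *keys*. All keys are independent and uniform on finite sets of integers. The latent outputs its keys and the values of its present non-context parents.
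- Each observed non-context variable is a finite tuple of *components* with finite integer ranges. A component is a function of keys and components of the inputs, and of older components of the same variable. It takes a default value if an argument is unavailable.
- Each non-initial context variable is drawn uniformly and independently. An initial one takes its value in $h_0$ unless it receives an *alarm*, described below. In that case it takes a fixed different value.
- $Y$ outputs all keys and components of its inputs, and the context variables that it always reads.

Designs are compatible by our convention on implied labels. By Assumption 1(a), $Y$ determines the context, since the exempt context variables are constant.

An *extension* adds keys, components and alarms. A key is *used* when a component or alarm takes it as an argument. Reading by $Y$ does not count as a use. Policies may set all components of actions freely. A *matching behavior* is the expert, or a policy that gives $Y$ the expert's law in the design under consideration.

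**Twin keys.** Let $U,U'$ be latent inputs of $W\in\mathbf P$, and let $K$ be a key at $U$. A *twin* of $K$ is a new key $K'$ at $U'$ with the same range. The variable $W$ raises an alarm if $K\ne K'$, and the alarm is copied along a directed path toward an initial context variable, stopping at the first context variable. These are the only alarms.

The event $h_0$ occurs exactly when all twins agree. It has positive probability and is unaffected by the policy. Given $h_0$, no alarm is raised, and the keys are independent and uniform apart from the equality of twins. Matching behaviors give $Y$ the same law conditional on $h_0$. From now on we condition on $h_0$.

**Recovery.** Let $\mathcal F_h$ be generated by all keys and all observed variables before the first context variable not assigned by $h$. If $h$ is a full context, include all observed variables. In that case $Y$ is $\mathcal F_h$-measurable.

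A key or component $Q$ of a design $D$ is *recoverable at $h$* if, for every $\varepsilon>0$, there are an extension $D'$ and a function $e(Y)$ such that

$$\mathbb E\Big[\,\big|\mathbb E[e(Y)-Q\mid\mathcal F_h]\big|\ \Big|\ h\Big]\le\varepsilon \tag{3}$$

for every matching behavior. We require $e(Y)=0$ on contexts that are not live. We also require (3) to hold in every further extension that makes no new use of the keys added between $D$ and $D'$. This allows several recoveries to be arranged in succession.

Call an observed variable *good at $h$* if, in every design, each of its components is recoverable at $h$ without using any existing key. Context variables have no components and are trivially good.

**Lemma A.1.** Let $t>t^*$, and let $h$ be a live history at $t$ extending $h^*$.

(a) Every observed member of $\mathbf N_t(h)\setminus\mathbf P$ is good at $h$.

(b) In every design, each key of a latent in $\mathbf N_t(h)$ is recoverable at $h$. The extension uses no other existing key, and uses this one only at positions $s\ge t$.

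The main step of the induction is the following lemma.

**Lemma A.2.** Consider step 4 at $(t,h)$, where $t\ge t^*$ and $h$ extends $h^*$. Assume Lemma A.1 at $(t+1,h)$. Suppose that the loop selects $W\notin\mathbf C\cup\mathbf P$, and that all previously absorbed variables outside $\mathbf P$ are good at $h$. If $W$ is not an action, then it is good at $h$. If $W$ is an action, then some design has no matching policy.

*Proof.* Since $W\in\mathbf A$, there is a sequence of observed variables $W=T_0,\dots,T_j$, each an input of the next, whose only member in $\mathbf N$ is $T_j$. None lies in $\mathbf P$, since $W$ does not. By (F1) and (F3), none is a context variable. Also, $T_j$ is good at $h$.

If the sequence has no action, copy any component of $W$ to $T_j$ and recover it there. Otherwise let $X$ be its last action. Copying from $X$ to $T_j$ shows that $X$ is good at $h$.

*Step 1: reading $X$ from $Y$.* If $h$ is a full context, (3) bounds $\mathbb E[\,|e(Y)-Q|\mid h]$. By rounding, any component of $X$ can be read from $Y$ with arbitrarily small error probability given $h$.

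Otherwise $X$ precedes a context variable. By (F2) and Assumptions 1(a) and 2, in every live context extending $h$ it has a path to $Y$ through no other action. By Assumption 1(b), the path can be chosen to avoid context variables. Copy the component along one such path for each of these contexts. It can then be read exactly in all of them.

*Step 2: sharing secrets.* Fix a design and a component $\mu$ of $W$, with range $\mathcal R$. If $W$ is an action, take a constant component. Fix $0<\eta<1/5$, a chain (2), and an integer $m>4k|\mathcal R|/\eta$. By (F3), no $W_i$ is a non-initial context variable.

For each $a\in\mathcal R$, add a key $K_{a,0}\in\{-1,1\}$ at $U_0$. Then, for $i=1,\dots,k$, add a key $K_{a,i}$ at $U_i$ as follows.

- If $W_i\in\mathbf P$, make it a twin of $K_{a,i-1}$, and put $S_{a,i}=0$.
- Otherwise make it uniform on $\{1,\dots,m\}$, and give $W_i$ the component $S_{a,i}=K_{a,i-1}-K_{a,i}$.

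We call the $S_{a,i}$ *shares*. On $h$,

$$K_{a,0}=S_{a,1}+\dots+S_{a,k}+K_{a,k}.$$

The shares are recoverable by hypothesis. By Lemma A.1(b), the last key is recoverable while being used only after position $t$. Adding the resulting functions gives $e_a(Y)$ satisfying (3) for $Q=K_{a,0}$, with error $\eta/|\mathcal R|$.

*Step 3: a test.* Give $W$ the component $\kappa=K_{\mu,0}$. Copy $\mu$ and $\kappa$ along the sequence to two components $\mu'$ and $\kappa'$ of $X$. Under a policy, these need not equal the originals.

Let $\hat\mu,\hat\kappa$ be their readings from Step 1, and put $s(Y)=\hat\kappa\,e_{\hat\mu}(Y)$. The functions $e_a$ are already fixed and bounded, and they vanish on contexts that are not live. We can therefore choose the readings so that $\mathbb E[\,|s(Y)-\kappa'e_{\mu'}(Y)|\mid h]\le\eta$. Since $(\mu',\kappa')$ is $\mathcal F_h$-measurable, (3) gives

$$\big|\mathbb E[s(Y)\mid h]-\mathbb E[\kappa'K_{\mu',0}\mid h]\big|\le2\eta$$

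for every matching behavior. For the expert, $\kappa'K_{\mu',0}=1$ on $h$. All matching behaviors have the same $\mathbb E[s(Y)\mid h]$. Hence every matching policy satisfies

$$\mathbb E[\kappa'K_{\mu',0}\mid h]\ge1-4\eta. \tag{4}$$

*Step 4: what a policy can know.* Work on $h$, in any extension that makes no further use of the keys added in this proof. Let $\Xi$ consist of the shares, all keys other than the $K_{a,i}$, and the random seeds of the policy.

Let $\Gamma$ be the event that, for every $a$, both signs of $K_{a,0}$ are consistent with the shares. It is determined by $\Xi$. Changing a sign while fixing the shares shifts the corresponding keys by 2. This is possible unless a key with range $\{1,\dots,m\}$ lies in $\{1,2,m-1,m\}$. Thus $P(\Gamma^c\mid h)\le\eta$. All consistent key assignments are equally likely, so on $\Gamma$ the $K_{a,0}$ are independent uniform signs given $\Xi$.

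If $W$ is an action, the policy replaces the mechanism that computes $\kappa$. Then $V_1,\dots,V_t$ are functions of $\Xi$, and the left side of (4) is at most $\eta$. Since $\eta<1/5$, no matching policy exists.

If $W$ is not an action, then $\mu$ and the observed variables before $W$ are functions of $\Xi$. Hence $V_1,\dots,V_t$ are functions of $(\Xi,K_{\mu,0})$. Given this pair, $K_{\mu',0}$ has mean zero on $\Gamma\cap\{\mu'\ne\mu\}$. The left side of (4) is therefore at most $P(\mu'=\mu\mid h)+\eta$, which gives

$$P(\mu'\ne\mu\mid h)\le5\eta.$$

Finally, recover $\mu'$ with error $\eta$, using that $X$ is good. The same function recovers $\mu$ with error at most $\eta+5\eta(\max\mathcal R-\min\mathcal R)$. No existing key was used, and $\eta$ was arbitrary. So $W$ is good at $h$. ∎

*Proof of Lemma A.1.* We use backward induction on $t$. At $t=n+1$, the reward reads the quantity $Q$ in question, and we take $e(Y)=\mathbb 1\{\mathbf C=\mathbf c\}\,Q$.

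Suppose that $V_t$ is a context variable with $d$ values. It is non-initial, so step 3 adds nothing by (F3). If $e$ recovers $Q$ at $(h,a)$, put $e'=d\,\mathbb 1\{V_t=a\}\,e$. The quantity $Q$ is $\mathcal F_h$-measurable, and $V_t$ is uniform and independent of $\mathcal F_h$. Thus

$$\mathbb E[e'-Q\mid\mathcal F_h]=d\,\mathbb E\big[\mathbb 1\{V_t=a\}\,\mathbb E[e-Q\mid\mathcal F_{(h,a)}]\ \big|\ \mathcal F_h\big].$$

So $e'$ recovers $Q$ at $h$ with the same error bound.

Otherwise the history is unchanged, and only newly added vertices need attention. In step 3, copy the given key or component of an input into $V_t$, and apply (a) at $t+1$.

In step 4 no latent is added to $\mathbf N_t(h)$. For observed variables, follow the order of absorption.

- If $W\in\mathbf P$, its observed inputs also lie in $\mathbf P$.
- If $W$ is a non-initial context variable, its inputs already lie in $\mathbf N$.
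- Otherwise $W$ is good by Lemma A.2. Its observed inputs are then good, because their components can be copied into $W$. ∎

**End of the proof.** The same induction over absorptions applies at $(t^*,h^*)$ until an action is selected. Lemma A.2 then gives a finite design in which no policy produces the expert's law of $Y$.

The imitator has perfect recall. By Kuhn's theorem [5], policies and mixtures of deterministic policies induce the same outcome laws. The attainable laws of $Y$ therefore form a polytope that omits the expert's law. Strict separation, followed by rescaling, gives a function $r$ with values in $[0,1]$ such that

$$\mathbb E[r(Y)]>\max_\pi\mathbb E[r(Y)\mid do(\pi)].$$

Replace $Y$ by a Bernoulli variable with mean $r(Y)$. The resulting SCM is compatible and violates statement 3. ∎

### A.3 Proof of Theorem 4.1

**Membership.** Evaluate Algorithm 1 depth first over the histories. The depth is at most $n$, and each level stores a bounded number of vertex sets. Liveness can be checked by enumerating contexts. This takes polynomial space.

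**Construction.** Take a quantified Boolean formula $\Phi=Q_1c_1\cdots Q_kc_k\,\varphi$, where $\varphi$ is a 3-CNF with $m$ clauses. For $i=1,\dots,k$, list the observed variables

$$Z_i^0,\ Z_i^1,\ Z_i^2,\ W_i,\ X_i,\ C_i,$$

and follow them by $W_{k+1}=S_0,S_1,\dots,S_m$. The $C_i$ are roots with values in $\{0,1,2\}$. The actions are $W_1,X_1,\dots,X_k$. The reward always reads all actions and all $C_i$, so both assumptions hold and every context is live.

For each $i\le k$, include $W_i\to X_i$ and the following path, where the $U_i^j$ are latent:

$$W_i\leftarrow U_i^0\to Z_i^0\leftarrow U_i^1\to Z_i^1\leftarrow U_i^2\to Z_i^2\leftarrow U_i^3\to Y.$$

Add the following edges. Each context variable is a parent of the head of any edge that it labels.

- $Z_i^2\to Y$ is present exactly when $C_i=2$.
- For $b\in\{0,1\}$, the edge $Z_i^b\to W_{i+1}$ is present exactly when $C_i=b$ if $Q_i=\forall$, and exactly when $C_i\in\{0,1\}$ if $Q_i=\exists$.
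- In the path $S_0\to\dots\to S_m\to Y$, the edge $S_{j-1}\to S_j$ is absent exactly at the Boolean assignment that falsifies clause $j$. This clause path is taken from [4, 11].

**Correctness.** First consider an action after $C_i$. If $C_i\ne2$, then $Z_i^2$ has no children. If $C_i=2$, then $Z_i^0$ and $Z_i^1$ have none. By (F2), these childless variables lie outside $\mathbf A$. At this point $U_i^3$ is the only latent of level $i$ in $\mathbf N$. Hence none of $Z_i^0,Z_i^1,W_i$ is selected at that action.

Say that $W_i$ is *needed at $h$* if it belongs to $\mathbf N$ when the algorithm reaches its position with history $h$. Now consider $X_i$ at a Boolean history $h$. There $\mathbf N$ contains $Z_i^2$ and $U_i^3$, and $\mathbf A$ contains $W_i$.

For $b\in\{0,1\}$, we have $Z_i^b\in\mathbf A$ exactly when $Z_i^b\in\mathbf N$. Since it was not selected at any later action, this happens exactly when $W_{i+1}$ is needed at some $(h,a)$ for which $Z_i^b\to W_{i+1}$ is present.

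The loop selects $W_i$ exactly when both $Z_i^0$ and $Z_i^1$ lie in $\mathbf A$. If $Q_i=\forall$, this means that $W_{i+1}$ is needed at both $(h,0)$ and $(h,1)$. If $Q_i=\exists$, it means that $W_{i+1}$ is needed at one of them at least.

For $2\le i\le k$, selection at $X_i$ is the only way for $W_i$ to become needed. Also, $W_{k+1}$ is needed at a Boolean context exactly when that context satisfies $\varphi$. By backward induction, $W_1$ is selected at $X_1$ exactly when $\Phi$ is true.

No other action has a latent input. If $W_1$ is not selected at $X_1$, the same variable is still missing from the path at the position of $W_1$. So the algorithm fails exactly when $\Phi$ is true.

In any fixed $\mathcal G_{\mathbf c}$, one of $Z_1^1,Z_1^2$ is childless, so the algorithm succeeds on that DAG. This proves the hardness statement.

**Few actions.** A membership in $\mathbf N_t(h)$ is derived from one membership at $t+1$ if $V_t$ is not an action, and from at most $n+1$ such memberships otherwise. Derivations end at live contexts, which can be checked directly. With a fixed number of actions, a failure therefore has a certificate of polynomial size, and imitability is in coNP.

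For hardness, use one action $X$, initial binary root contexts, and the clause path. Make $S_0$ latent, add $S_0\to X\to Y$, and place the other $S_j$ after $X$. As in [4], imitation fails exactly when $\varphi$ is satisfiable. ∎

### A.4 Proof of Proposition 5.1

Let $\mathbf A_{\mathbf c}$ be the ancestors of $Y$ in $\mathcal H_{\mathbf c}$. Let $E_{\mathbf c}$ be the event that the context agrees with $\mathbf c$ on $\mathbf A_{\mathbf c}$. Since the labels are tree-structured, all contexts in $E_{\mathbf c}$ have the same ancestral set, with the same edges and mechanisms. The distinct events $E_{\mathbf c}$ therefore form a partition.

**Sufficiency.** Let $\mathbf Z_{\mathbf c}$ be the observed members of $\mathbf A_{\mathbf c}$ before $X$. Use the rule $P(X\mid\mathbf Z_{\mathbf c})$ on $E_{\mathbf c}$. Under both the expert and this policy, the variables outside $\mathbf A_{\mathbf c}$ sum out on that event. What remains agrees with a model on $\mathcal H_{\mathbf c}$.

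If $X\notin\mathbf A_{\mathbf c}$, the policy has no effect there. Otherwise imitability in $\mathcal H_{\mathbf c}$ gives a backdoor set among the observed variables before $X$ [14]. In that case the set $\mathbf Z_{\mathbf c}$ of all such ancestors is also a backdoor set [4]. The rule thus preserves the joint law of $(\mathbf Z_{\mathbf c},Y)$, and hence $P(E_{\mathbf c},y)$. Sum over the partition.

**Necessity.** Suppose that $\mathcal H_{\mathbf c}$ is not imitable. By Theorem 3.2, Algorithm 1 fails on this unlabeled DAG. So $X\in\mathbf A_{\mathbf c}$, and there is a chain (2) for $W=X$ within $\mathbf A_{\mathbf c}$. Its last latent is an input of $Y$ or of an ancestor of $Y$ after $X$.

Give each $U_i$ an independent fair bit $K_i$, and let the latents in $\mathbf A_{\mathbf c}$ pass on what they read. Call a context variable *calm* if it has its value in $\mathbf c$. Give every other variable in $\mathbf A_{\mathbf c}$ a flag saying whether it is calm.

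Make a variable of $\mathbf A_{\mathbf c}$ calm exactly when all its parents in $\mathcal H_{\mathbf c}$ are calm and, if it is $W_i$, also $K_{i-1}=K_i$. Otherwise it outputs a fixed value that is not calm. Variables outside $\mathbf A_{\mathbf c}$ are constant. These mechanisms respect tree-structured labels.

When calm, the expert also outputs the bit $K_0$. The action's bit and $K_k$ are relayed to $Y$ through latents and variables after $X$. The reward reports whether it is calm and, if so, whether the two bits agree.

Under the expert, $Y$ is calm with positive probability, and the bits then agree. Under any policy, flipping all the $K_i$ changes neither the observed variables before $X$ nor any flag, but it flips $K_k$. The events "calm and agreeing" and "calm and disagreeing" are therefore equally likely. So no policy imitates. ∎
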